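\documentclass[3p]{elsarticle}

\usepackage{amsmath,amssymb,enumerate}
\biboptions{authoryear}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\KL{\mathcal{KL}}
\def\Ki{\mathcal{K}_{\infty}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sat}{sat}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lema}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{prop}[teo]{Proposition}
\newdefinition{defin}[teo]{Definition}
\newdefinition{as}{Assumption}
\newdefinition{rem}{Remark}
\newproof{proof}{\textbf{Proof}}

\begin{document}

\begin{frontmatter}

\title{Polynomial ISS Systems May Require Arbitrarily Large iISS Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under suitable regularity assumptions, input-to-state stability (ISS) implies integral ISS (iISS) with some gain $\chi$, the function that measures input energy. We determine how fast $\chi$ may have to grow when the dynamics are polynomial. For every prescribed $\chi$, we construct a differential equation of dimension 12 and degree 13, with one additive input, that is ISS with linear gain and yet is driven to infinity by an input of finite $\chi$-energy. Only two coefficients of the linear part depend on $\chi$, and for almost all values of these coefficients a power of the input is an iISS gain. If the strong ISS estimate has exponential decay as well as linear gain, then an impulsive system with polynomial jump map and flow map of degree $d\ge2$ has an iISS gain of growth $\exp(O(s^{d-1}))$. For every $d\ge5$ this order is optimal, already for planar systems with periodic linear jumps.
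\end{abstract}

\end{frontmatter}

\section{Introduction}

Input-to-state stability \citep[ISS,][]{sontag89} bounds the state of a system in terms of the amplitude of its input $u$. Integral ISS \citep[iISS,][]{sontag98} does so in terms of an energy $\int\chi(|u|)\,dt$. The function $\chi$, called the iISS gain, decides which disturbances the second estimate covers. With $\chi(s)=s^p$ these are the disturbances in $L^p$, and the class shrinks as $\chi$ grows faster.

\citet{sontag98} proved that ISS implies iISS for time-invariant differential equations, using a Lyapunov function. \citet{hm19a} gave a proof for time-varying and switched systems that compares trajectories instead. \citet{hm19b} extended it to impulsive systems, with stability taken in the strong sense, in which jumps count as elapsed time. The last proof is constructive. It produces a gain from the ISS estimate and the moduli of continuity of the dynamics. This gain can be very large, since it involves the exponential of a Lipschitz constant multiplied by the time that large states need to contract.

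One may suspect that such growth comes from the use of Gronwall's inequality, and that simple dynamics admit simple gains. The natural test case is a time-invariant polynomial system with linear ISS gain. In this case neither the equations nor the ISS gain contain a rapidly growing function. We show that both the exponential and the dependence on the decay of large states are nevertheless unavoidable.

Our main result, Theorem~\ref{thm:main}, concerns an explicit family $\dot x=F_\theta(x)+Bu$ of polynomial systems on $\R^{12}$, with scalar input and two frequencies $\theta\in(0,1)^2$ as parameters. All nonresonant members are ISS, with a common linear gain and a common linear bound on the overshoot. Almost every member has the iISS gain $s^{11}$. However, any given $\chi$ fails to be an iISS gain for a dense set of nonresonant members. Hence the dimension, the degree, the size of the coefficients, the ISS gain and the overshoot together place no restriction on the growth of the iISS gain.

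A restriction does appear if the ISS estimate has exponential decay in addition to linear gain. For flow maps of degree $d\ge2$, the gain $s^d\exp(Cs^{d-1})$ then suffices for some $C$ (Theorem~\ref{thm:upper}). For each $d\ge5$ there are examples for which $\exp(cs^{d-1})-1$ does not, for some $c>0$ (Theorem~\ref{thm:lower}). One is a planar impulsive system, and another is a differential equation on $\R^4$ with integer coefficients.

The closest earlier examples that we know of are of three kinds. First, \citet{sk03} and \citet{th04} destabilize globally asymptotically or exponentially stable systems by integrable additive disturbances. These examples start from stability under zero input, whereas ours must withstand every bounded input. Second, there are infinite-dimensional linear systems that are ISS but admit no $L^p$ estimate with finite $p$ \citep[Example~5.2]{jnps18}, although ISS and iISS coincide in that class \citep{aps26}. Third, stable polynomial vector fields may lack polynomial Lyapunov functions \citep{akp11,zzg26}, and a recent preprint uses an irrational coefficient to exclude much larger classes of local Lyapunov functions \citep[Theorem~11.1]{osc26}. Our obstruction concerns forced trajectories far from the origin. It does not follow from slow decay alone: if $x^\top F(x)\le0$, then $\frac{d}{dt}|x|\le|Bu|$ however slowly the solutions of $\dot x=F(x)+Bu$ decay.

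We borrow three ideas. The upper bound follows the input truncation method of \citet{hm19a,hm19b}. The way in which an additive input acts on our main example comes from systems whose local controllability depends on the control bound \citep[see][]{kawski90,bm22}. The frequencies are selected by the argument with which \citet{khin26} constructed singular vectors \citep[see also][]{mosh10,kmw21}.

Section~\ref{sec:setting} gives the definitions and the facts that we use. Section~\ref{sec:exp} treats exponential decay and Section~\ref{sec:main} contains the main result. Three lemmas are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} concludes.

\textbf{Notation.} The Euclidean norm is $|\cdot|$, $\C$ is identified with $\R^2$, $s^+=\max\{s,0\}$ and $\sat s=\max\{-1,\min\{1,s\}\}$. The class $\Ki$ consists of the increasing homeomorphisms of $[0,\infty)$. A continuous function $\beta$ is in $\KL$ if $\beta(\cdot,t)\in\Ki$ for each $t\ge0$ and $\beta(r,\cdot)$ decreases to zero for each $r>0$. Differential relations are understood to hold almost everywhere.

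\section{Impulsive Systems and Their Gains}
\label{sec:setting}

\subsection{Systems considered}

An impulsive system $(\gamma,f,g)$ is given by
\begin{subequations}\label{eq:is}
\begin{align}
\dot x(t)&=f(t,x(t),u(t)), && t\notin\gamma,\\
x(t)&=x(t^-)+g(t,x(t^-),u(t)), && t\in\gamma.
\end{align}
\end{subequations}
The set $\gamma\subset(0,\infty)$ has no finite accumulation point, $f$ is measurable in $t$, and $f(t,0,0)=g(t,0,0)=0$. Inputs are measurable and locally essentially bounded. A solution starting at $t_0$ is right-continuous, jumps only at instants of $\gamma$ later than $t_0$, and is locally absolutely continuous between them. Differential equations correspond to $\gamma=\emptyset$ and $g=0$. For a family of systems, all constants and comparison functions are required to be common to its members.

\begin{as}\label{as:deg}
There are $L\ge1$, $d\ge2$, $D\ge0$ and $\nu\in(0,1]$ such that, for all $t\ge0$, $r\ge1$ and $\xi,\xi',\mu,\mu'$ of norm at most $r$,
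\begin{align*}
|f(t,\xi,\mu)-f(t,\xi',\mu')|&\le Lr^{d-1}\,(|\xi-\xi'|+|\mu-\mu'|),\\
|g(t,\xi,\mu)-g(t,\xi',\mu')|&\le Lr^{D}\,(|\xi-\xi'|+|\mu-\mu'|)^\nu .
\end{align*}
\end{as}

In particular, Assumption~\ref{as:deg} holds if $f$ and $g$ are time-invariant polynomials and $f$ has total degree at most $d$ in $(\xi,\mu)$.

\subsection{Stability definitions}

Let $\tau(t_0,t)=t-t_0+\#(\gamma\cap(t_0,t])$. For an interval $I$ and $\chi_1,\chi_2\in\Ki$, let
\[
\|u_I\|_{\infty}=\max\Big\{\esssup_I|u|,\ \sup_{\gamma\cap I}|u|\Big\},\qquad
\|u_I\|_{\chi_1,\chi_2}=\int_I\chi_1(|u(s)|)\,ds+\sum_{s\in\gamma\cap I}\chi_2(|u(s)|).
\]

\begin{defin}
A family of impulsive systems is
\begin{enumerate}[a)]
\item \emph{strongly ISS} if there are $\beta\in\KL$ and $\rho\in\Ki$ such that
\[
|x(t)|\le\beta(|x(t_0)|,\tau(t_0,t))+\rho(\|u_{(t_0,t]}\|_\infty);
\]
\item \emph{strongly eISS} (exponentially ISS with linear gain) if a) holds with $\beta(r,s)=Mre^{-\lambda s}$ and $\rho(s)=Ms$, for some $M\ge1$ and $\lambda>0$;
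\item \emph{strongly iISS with gain} $(\chi_1,\chi_2)$ if there are $\alpha\in\Ki$ and $\beta\in\KL$ such that
\[
\alpha(|x(t)|)\le\beta(|x(t_0)|,\tau(t_0,t))+\|u_{(t_0,t]}\|_{\chi_1,\chi_2}.
\]
\end{enumerate}
The inequalities must hold for all inputs, all solutions and all $t\ge t_0\ge0$. For differential equations we omit the word ``strongly'' and call $\chi_1$ the iISS gain.
\end{defin}

\begin{rem}\label{rem:exclude}
Suppose that an input vanishes on $\gamma$, satisfies $\int_0^\infty\chi_1(|u|)\,dt<\infty$ and produces an unbounded solution. Then c) fails with this $\chi_1$ for every choice of $\alpha$, $\beta$ and $\chi_2$. All our lower bounds are obtained in this way.
\end{rem}

\subsection{Preliminary results}

We use the following results of \citet{hm19b}.

\begin{prop}\label{prop:hm}
A strongly ISS family that satisfies Assumption~\ref{as:deg} is strongly iISS with some gain. Moreover, $(\chi_1,\chi_2)$ is such a gain if the following conditions hold.
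\begin{enumerate}[i)]
\item For some positive nondecreasing function $\kappa$, we have $|f(t,\xi,\mu)|\le\kappa(|\xi|)(1+\chi_1(|\mu|))$ and $|g(t,\xi,\mu)|\le\kappa(|\xi|)(1+\chi_2(|\mu|))$.
\item For every $E>0$, the solutions with $|x(t_0)|\le E$ and $\|u_{(t_0,\infty)}\|_{\chi_1,\chi_2}\le E$ have a common bound.
\end{enumerate}
\end{prop}

The first assertion is Theorem~4.1 of that paper. The second is its Theorem~3.1, together with the gain obtained in the proof. Indeed, ii) is the property called UBEBS there. The resulting iISS gain is the componentwise maximum of the UBEBS gain and the functions that bound $f$ and $g$ as in i); see the proof of Lemma~3.4 therein.

In our examples, the logarithm of the size of the state is tied to angles that cannot increase through certain values. The next lemma expresses this fact, which is familiar from Sturm's oscillation theory. It is proved in Section~\ref{sec:pf-gate}.

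\begin{lema}\label{lem:gate}
Let $\eta$ be absolutely continuous on a compact interval $J$ of length $|J|$, let $\ell\ge0$, and let $t\le t'$ belong to $J$.
\begin{enumerate}[a)]
\item If $\dot\eta\le\ell|\sin\eta|$, then $\eta(t')\le\pi\lceil\eta(t)/\pi\rceil\le\eta(t)+\pi$.
\item Suppose that $\dot\eta\le\ell\sin^2\eta+q$, where $q\ge0$ and $\int_Jq\le\iota$. If $0<\iota\le1/2$ and $4\ell|J|\iota<1$, then $\eta(t')\le\eta(t)+\pi+1$.
\end{enumerate}
\end{lema}

\section{The Optimal Growth under Exponential Decay}
\label{sec:exp}

\subsection{Statements}

\begin{teo}\label{thm:upper}
Let a family be strongly eISS and satisfy Assumption~\ref{as:deg}. Then there is $C>0$, depending only on $L,d,\nu,M,\lambda$, such that the family is strongly iISS with gain
\[
\chi_1(s)=s^d\exp(Cs^{d-1}),\qquad\chi_2(s)=s^{D+1}.
\]
\end{teo}

For the matching examples, fix an integer $d\ge5$ and put $N=d-1$ and $h=\pi/(N-1)$. The first example has state $z\in\C$ and a scalar input. With $R=|z|$, it reads
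\begin{equation}\label{eq:planar}
\begin{gathered}
\dot z=(a-1+ia/N)\,z\quad(t\notin\gamma),\qquad z(t)=e^{-1+i\pi/N}z(t^-)\quad(t\in\gamma),\\
a=\im(z^N)+u^2(u^2-R^2).
\end{gathered}
\end{equation}
The second has state $(z,w)\in\C^2$ and no jumps. With $R^2=|z|^2+|w|^2$, it reads
\begin{equation}\label{eq:four}
\dot z=(a-1+ia)\,z,\qquad\dot w=(a-1+i)\,w,\qquad a=\im(z)\im(w^{N-1})+u^2(u^2-R^2).
\end{equation}
In real coordinates, both flow maps are polynomials of degree $d$.

\begin{teo}\label{thm:lower}
Let $d\ge5$.
\begin{enumerate}[a)]
\item The family of systems (\ref{eq:planar}) with arbitrary $\gamma$, and the system (\ref{eq:four}), are strongly eISS with $M=e^\pi$ and $\lambda=1$.
\item There is $c_d>0$ with the following property. Each of (\ref{eq:planar}) with $\gamma=\{h,2h,\dots\}$ and (\ref{eq:four}) has a solution tending to infinity under an input that vanishes on $\gamma$ and satisfies
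\[
\int_0^\infty\chi(|u|)\,dt<\infty\quad\text{for every $\chi\in\Ki$ with }\chi(s)=O\big(\exp(c_ds^{d-1})\big)\text{ as }s\to\infty.
\]
\end{enumerate}
\end{teo}

The input in b) belongs to $L^p$ for every finite $p\ge1$. By Remark~\ref{rem:exclude}, the exponent $d-1$ in Theorem~\ref{thm:upper} cannot be lowered for any integer $d\ge5$.

\subsection{Proof of Theorem~\ref{thm:upper}}

Choose an integer $T\ge2$ with $Me^{-\lambda(T-1)}\le1/4$, and choose
\begin{equation}\label{eq:C}
C>\nu^{-T}LT(T+1)(8M^2)^{d-1}.
\end{equation}
Assumption~\ref{as:deg} gives condition i) of Proposition~\ref{prop:hm}. To verify ii), fix $E>0$ and an input of energy at most $E$. Let $r\ge\max\{2,E\}$ and put $b=r/(4M)$ and $\varrho=2Mr=8M^2b$. We take $r$ so large that $\chi_2(b)>E$. Then $|u|\le b$ at every jump.

Let $|x(t_0)|\le r$. Let $\bar u$ equal $u$ where $|u|\le b$ and zero elsewhere, and let $\bar x$ be the solution with input $\bar u$ and $\bar x(t_0)=x(t_0)$. Then
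\begin{equation}\label{eq:xbar}
|\bar x(t)|\le Mre^{-\lambda\tau(t_0,t)}+r/4.
\end{equation}
As long as $\Delta:=|x-\bar x|\le1$, both states have norm at most $\varrho$, and hence
\[
|f(t,x,u)-f(t,\bar x,\bar u)|\le L\varrho^{d-1}\Delta+L(8M^2)^{d-1}|u|^d\,\mathbf 1_{\{|u|>b\}}.
\]
The integral of the last term is at most $p:=L(8M^2)^{d-1}E\exp(-Cb^{d-1})$. Thus, while $\Delta\le1$,
\[
\Delta(t)\le(\Delta(s)+p)\exp(LT\varrho^{d-1})
\]
whenever $(s,t]$ contains no jump and $t-s\le T$. At a jump with $\Delta(t^-)\le1$ the two inputs agree, so $\Delta(t)\le2L\varrho^D\Delta(t^-)^\nu$.

Put $A=4L\varrho^D\exp(LT\varrho^{d-1})$. By (\ref{eq:C}), $A^{T+1}p^{\nu^T}\to0$ as $r\to\infty$. Fix $r$, depending only on $E$ and the constants, such that $A^{T+1}p^{\nu^T}<1$. Then $p<1$, and induction on the number $k$ of jumps in $(t_0,t]$ gives
\[
\Delta(t)\le A^{k+1}p^{\nu^k}<1\qquad\text{whenever }\tau(t_0,t)\le T.
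\]
The strict inequality ensures that the condition $\Delta\le1$ persists throughout this range.

Let $t_1$ be the first instant with $\tau(t_0,t_1)\ge T-1$. Then $\tau(t_0,t_1)\le T$, so $|x|\le\varrho$ on $[t_0,t_1]$, and (\ref{eq:xbar}) gives $|x(t_1)|\le r/2+1\le r$. The argument can therefore be restarted at $t_1$. The successive restarting instants tend to infinity because $\gamma$ is locally finite. Hence $|x(t)|\le\varrho$ for all $t\ge t_0$, which proves ii). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Consider a nonzero solution and let $\Phi(t)=\Phi(t_0)+\int_{t_0}^ta$. We take $\Phi(t_0)=N\arg z(t_0)$ for (\ref{eq:planar}) and $\Phi(t_0)=\arg z(t_0)$ for (\ref{eq:four}), where the argument of zero is arbitrary. In both cases
\begin{equation}\label{eq:normal}
R(t)=R(t_0)\,e^{\Phi(t)-\Phi(t_0)-\tau(t_0,t)},\qquad\dot\Phi=\sigma(t)R^N\sin\Phi+u^2(u^2-R^2),
\end{equation}
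with $|\sigma|\le1$. For (\ref{eq:planar}), $\sigma(t)=(-1)^{\#(\gamma\cap(t_0,t])}$. For (\ref{eq:four}),
\[
\sigma(t)=\sigma_0\sin\big((N-1)(t-t_0+\arg w(t_0))\big),
\]
where $\sigma_0=|z||w|^{N-1}/R^N$ is constant along the solution.

a) Let $b=\|u_{(t_0,t]}\|_\infty$ and suppose that $R(t)>b$. Let $s$ be the infimum of those $s'\in[t_0,t]$ for which $R>b$ on $[s',t]$. Jumps decrease $R$, so either $s=t_0$ or $R(s)=b$. On $[s,t]$ we have $\dot\Phi\le R^N|\sin\Phi|$, and Lemma~\ref{lem:gate}a) yields $\Phi(t)\le\Phi(s)+\pi$. Therefore, in all cases,
\[
R(t)\le e^\pi\max\{R(t_0)e^{-\tau(t_0,t)},\,b\}.
\]
This also excludes finite escape times.

b) Let $t_k=kh$ and $\varrho_k=\Lambda^k\varrho_0$, where $\Lambda=e^{\pi-h-1}$ for (\ref{eq:planar}) and $\Lambda=e^{\pi-h}$ for (\ref{eq:four}). Since $h\le\pi/3$, we have $2<\Lambda<24$. Put
\[
\sigma_1=\frac{2^{-N/2}}{N-1},\qquad c=\frac{\sigma_1}{3\cdot24^{2N}},\qquad\varepsilon_k=\exp(-c\varrho_k^N).
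\]
Then $\varepsilon_k\varepsilon_{k+1}\ge\exp(-\frac23\sigma_1(\varrho_k/24)^N)$. We can thus fix $\varrho_0$ so large that, for all $k\ge0$,
\begin{equation}\label{eq:large}
\varepsilon_k\le h/2,\qquad\varrho_k^4-(24\varrho_k)^N\varepsilon_k\ge2,\qquad4\exp\big(-\sigma_1(\varrho_k/24)^N\big)\le\varepsilon_k\varepsilon_{k+1}.
\end{equation}

Start at time $0$ with $\Phi(0)=-\varepsilon_0$ and $R(0)=\varrho_0e^{-\varepsilon_0}$. For (\ref{eq:four}), take also $w(0)=|z(0)|$. On $[t_k,t_{k+1})$, the variable $\zeta=\Phi-k\pi$ satisfies, by (\ref{eq:normal}),
\[
R=\varrho_ke^{\zeta-(t-t_k)},\qquad\dot\zeta=|\sigma|R^N\sin\zeta+u^2(u^2-R^2).
\]
In particular, $\varrho_k/24\le R\le24\varrho_k$ as long as $-1\le\zeta\le\pi$. In both examples $\int_{t_k+h/2}^{t_{k+1}}|\sigma|\ge\sigma_1$.

Suppose that $-\varepsilon_k\le\zeta(t_k)<0$, as is true for $k=0$. Set $u(t_k)=0$, and apply $u=25\varrho_k$ after $t_k$ until $\zeta=\varepsilon_k$. By (\ref{eq:large}), $\dot\zeta\ge2$ during this pulse, which therefore lasts at most $\varepsilon_k\le h/2$. Then apply $u=0$ until $t_{k+1}$. Now $\zeta$ stays in $(0,\pi)$ and $\frac{d}{dt}\log\tan(\zeta/2)=|\sigma|R^N$. Consequently
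\[
0<\pi-\zeta(t_{k+1})\le2\cot\frac{\zeta(t_{k+1})}2\le\frac4{\varepsilon_k}\exp\big(-\sigma_1(\varrho_k/24)^N\big)\le\varepsilon_{k+1}.
\]
This is the hypothesis for $k+1$, so the construction continues indefinitely and $R(t)\to\infty$. The energy of the input is at most $\sum_k\chi(25\varrho_k)\exp(-c\varrho_k^N)$. The assertion follows with $c_d=c/(2\cdot25^N)$. \qed

\section{No Growth Bound without Exponential Decay}
\label{sec:main}

\subsection{The system and the statement}

The state is $x=(y_1,y_2,z_1,z_2,w_0,w_1,w_2)\in\R^2\times\C^5=\R^{12}$. Let $R\ge0$ be the norm of its component in $\C^5$, and define the real polynomials
\begin{align*}
S&=4y_1^3y_2, & K&=y_1^4-12R^2y_2^2-(2R^2+y_1^4)S^2, & H&=\sum_{j=0}^2(\im w_j)^2,\\
a&=(\im z_1)^2+K, & b&=(\re z_2)^2H-50(1+R^2), & c&=(a+b)/15.
\end{align*}
For $\theta=(\theta_1,\theta_2)\in(0,1)^2$ and $\theta_0=1$, let $\Sigma_\theta$ be the system
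\begin{equation}\label{eq:main}
\begin{aligned}
\dot y_1&=-2y_1-y_2+u, &\qquad \dot z_1&=(c+ia)z_1, &\qquad \dot w_j&=(c+i\theta_j)w_j,\quad j=0,1,2.\\
\dot y_2&=y_1, & \dot z_2&=(c+ib)z_2,
\end{aligned}
\end{equation}
It has the form $\dot x=F_\theta(x)+Bu$, where $B$ is a constant vector and $F_\theta$ has degree 13. All coefficients other than $\pm\theta_1$ and $\pm\theta_2$ are rational, and the linearization at the origin is Hurwitz. We call $\theta$ \emph{nonresonant} if $1,\theta_1,\theta_2$ are linearly independent over the rationals.

\begin{teo}\label{thm:main}
The systems $\Sigma_\theta$ have the following properties.
\begin{enumerate}[a)]
\item There is a constant $M$ such that, for every nonresonant $\theta$, the system $\Sigma_\theta$ is ISS with $\rho(s)=Ms$ and with a function $\beta=\beta_\theta$ satisfying $\beta_\theta(r,0)\le Mr$.
\item For almost every $\theta$, the system $\Sigma_\theta$ is iISS with gain $s^p$ for every $p>10$.
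\item For every $\chi\in\Ki$ there is a set of nonresonant $\theta$, dense in $(0,1)^2$, for which $\Sigma_\theta$ has a solution with $|x(t)|\to\infty$ under a smooth input satisfying $\int_0^\infty\chi(|u|)\,dt\le1$.
\end{enumerate}
\end{teo}

\begin{cor}
For every sequence $\chi_1,\chi_2,\dots$ in $\Ki$ there is $\theta$ such that $\Sigma_\theta$ is ISS with linear gain and is iISS, but no $\chi_j$ is an iISS gain for it.
\end{cor}
\begin{proof}
Apply part c) to $\chi=\sum_j2^{-j}\chi_j/\chi_j(j)\in\Ki$, and use part a), Proposition~\ref{prop:hm} and Remark~\ref{rem:exclude}. \qed
\end{proof}

For instance, a single system excludes all powers and all iterates of $e^s-1$.

The idea of the construction is as follows. Up to a constant, $15\log R$ is the sum of the arguments of $z_1$ and $z_2$. The first argument makes repeated half-turns only if the input has peaks comparable to $R$, but the longer one waits, the shorter these peaks can be. The second argument limits the waiting time, since it drops whenever all three $w_j$ come within an angle of order $1/R$ of the real axis. How long this can be postponed depends on the arithmetic of $\theta$.

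\subsection{Preliminary results}

By time invariance, solutions start at time $0$. Let $\varphi$ and $\psi$ satisfy $\dot\varphi=a$ and $\dot\psi=b$, with initial values that are arguments of $z_1(0)$ and $z_2(0)$. Then $z_1=|z_1|e^{i\varphi}$ and $z_2=|z_2|e^{i\psi}$. The moduli of the five complex coordinates keep fixed proportions, and
\begin{equation}\label{eq:R}
R(t')=R(t)\exp\frac{\varphi(t')-\varphi(t)+\psi(t')-\psi(t)}{15}.
\end{equation}
Since $\dot\psi\le R^2H\cos^2\psi$, Lemma~\ref{lem:gate}a) applies to $\psi-\pi/2$. For every input it gives
\begin{equation}\label{eq:psi}
\psi(t')\le\psi(t)+\pi\qquad(t\le t').
\end{equation}
The $y$-subsystem is linear with the double eigenvalue $-1$. Hence there is an absolute constant $C_0\ge1$ such that, with $v:=\dot y_1$,
\begin{equation}\label{eq:y}
|y(t)|\le C_0\big(e^{-t/2}|y(0)|+\|u\|_{L^p}\big)\quad(1\le p\le\infty),\qquad|v|\le|u|+3|y|.
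\end{equation}

Although $u$ does not appear in $a$, its amplitude controls the advance of $\varphi$.

\begin{lema}\label{lem:eta}
The function $\eta=\varphi-\sat S$ satisfies $|\eta-\varphi|\le1$ and
\[
\dot\eta\le2R^2\sin^2\eta+q,\qquad q:=12y_2^2\,(v^2-R^2)^+.
\]
\end{lema}
\begin{proof}
Since $|\sin\varphi|\le|\sin\eta|+|\sat S|$, we have $(\im z_1)^2\le2R^2\sin^2\eta+2R^2(\sat S)^2$. It remains to show that
\[
K+2R^2(\sat S)^2-\tfrac{d}{dt}\sat S\le q.
\]
At almost every instant with $|S|\ge1$, the derivative vanishes and $K\le-2R^2$, so the inequality holds. Where $|S|<1$, we use $\dot S=4y_1^4+12y_1^2y_2v$. The left-hand side is then at most
\[
-3y_1^4-12y_1^2y_2v-12R^2y_2^2=-3(y_1^2+2y_2v)^2+12y_2^2(v^2-R^2)\le q.
\]
This proves the lemma. \qed
\end{proof}

For $\varrho>0$, let $t_\theta(\varrho)$ be the least $T\ge0$ with the following property: for every $\vartheta\in\R^3$ there is $t\in[0,T]$ such that all three numbers $\vartheta_j+\theta_jt$ are within $1/\varrho$ of $\pi\Z$. The function $t_\theta$ is nondecreasing. For nonresonant $\theta$ it is finite, by Kronecker's theorem and compactness of the torus. Put $T_\theta(\varrho)=t_\theta(\varrho)+1/\varrho$.

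\begin{lema}\label{lem:descent}
Let $\theta$ be nonresonant, $J=[s,s']$ and $\varrho=R(s)>0$. Suppose that
\begin{equation}\label{eq:phi}
\varphi(t')\le\varphi(t)+\pi+3\qquad\text{for all $t\le t'$ in $J$}.
\end{equation}
Then $R\le2\varrho$ on $J$. If also $R\ge\varrho/2$ on $J$, then $|J|<T_\theta(\varrho)$.
\end{lema}
\begin{proof}
The first assertion follows from (\ref{eq:R}), (\ref{eq:psi}) and $e^{(2\pi+3)/15}<2$. Suppose that $R\ge\varrho/2$ on $J$ and $|J|\ge T_\theta(\varrho)$. Each $w_j$ rotates at speed $\theta_j\le1$. Hence $J$ contains an interval of length $1/\varrho$ on which $|\im w_j|\le2|w_j|/\varrho$ for all $j$. On that interval $H\le4R^2/\varrho^2\le16$, and so
\[
\dot\psi\le-34(1+R^2)\le-68R\le-34\varrho.
\]
By (\ref{eq:R}) and (\ref{eq:phi}), $R$ is multiplied over that interval by at most $e^{(\pi+3-34)/15}<1/4$. This contradicts $\varrho/2\le R\le2\varrho$. \qed
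\end{proof}

The next two lemmas describe the typical and the exceptional frequencies. Both are variants of classical facts, and proofs are included in Sections~\ref{sec:pf-typ} and~\ref{sec:pf-sing}. Define
\[
Q_\theta(t)=\sin^2t+\cos^2(\theta_1t)+\cos^2(\theta_2t).
\]

\begin{lema}\label{lem:typical}
Almost every $\theta\in(0,1)^2$ is nonresonant and satisfies $T_\theta(\varrho)=O(\varrho^6)$ as $\varrho\to\infty$.
\end{lema}

\begin{lema}\label{lem:singular}
Let $(\omega_k)$ and $(T_k)$ be sequences of positive numbers with $\omega_k\to0$. There is a set of nonresonant $\theta$, dense in $(0,1)^2$, each of which satisfies $\min_{[0,T_k]}Q_\theta>\omega_k$ for all sufficiently large $k$.
\end{lema}

\subsection{Proof of Theorem~\ref{thm:main}a)}

By causality it suffices to consider essentially bounded inputs. For $s\ge0$, (\ref{eq:y}) gives
\[
V_s:=\esssup_{t\ge s}|v(t)|\le3C_0e^{-s/2}|x(0)|+4C_0\|u\|_{L^\infty}.
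\]
On any compact interval in $[s,\infty)$ where $R\ge V_s$, we have $q=0$. There (\ref{eq:phi}) holds, by Lemmas~\ref{lem:eta} and~\ref{lem:gate}a). If $R(t)>V_s$, apply Lemma~\ref{lem:descent} from the last instant of $[s,t]$ at which $R\le V_s$, or from $s$ if there is none. This shows that
\begin{equation}\label{eq:gs}
R(t)\le2\max\{R(s),V_s\}\qquad(t\ge s).
\end{equation}
Thus solutions exist for all times, and $|x(t)|\le M_0(|x(0)|+\|u\|_{L^\infty})$ with $M_0=36C_0$.

Next let $|x(0)|\le r$ and $0<\varepsilon\le r$. Choose $s$ with $3C_0e^{-s/2}r=\varepsilon$, and put $V=\varepsilon+4C_0\|u\|_{L^\infty}\ge V_s$. If $R$ takes a value $\varrho\ge4V$ at an instant not earlier than $s$, then by Lemma~\ref{lem:descent} it takes the value $\varrho/2$ within a further time $T_\theta(\varrho)$.

By (\ref{eq:gs}) applied from time $0$, $R(s)\le6C_0r+2V$. So either $R(s)<4V$ or $R(s)\le12C_0r$. The function $T_\theta$ is bounded on $[\varepsilon,12C_0r]$. Repeated halving therefore brings $R$ below $4V$ at some instant in $[s,T]$, where $T$ depends only on $\theta$, $r$ and $\varepsilon$. Using (\ref{eq:gs}) from that instant, and (\ref{eq:y}), we obtain
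\[
|x(t)|\le9V=9\varepsilon+M_0\|u\|_{L^\infty}\qquad(t\ge T).
\]

Let $\beta_0(r,t)$ be the supremum of $(|x(t')|-M_0\|u\|_{L^\infty})^+$ over all $t'\ge t^+$, all $|x(0)|\le r$ and all essentially bounded inputs. This function is nondecreasing in $r$, nonincreasing in $t$, at most $M_0r$, and tends to zero as $t\to\infty$. Hence
\[
\beta_\theta(r,t)=re^{-t}+\int_1^2\!\!\int_{t-1}^t\beta_0(sr,t')\,dt'\,ds
\]
is a $\KL$ majorant of $\beta_0$. The assertion follows with $M=2M_0+1$. \qed

\subsection{Proof of Theorem~\ref{thm:main}b)}

Take $\theta$ as in Lemma~\ref{lem:typical} and $p>10$. The system is ISS by part a), and condition i) of Proposition~\ref{prop:hm} holds because the input is additive. To verify ii), let $|x(0)|\le E$ and $\int_0^\infty|u|^p\le E$. By (\ref{eq:y}), $|y|\le Y:=C_0(E+E^{1/p})$.

Let $\varrho\ge\max\{E,6Y\}$. At instants with $R\ge\varrho$ and $q>0$ we have $|v|>\varrho$, whence $|u|>\varrho/2$ and $|v|\le2|u|$. Therefore
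\[
\int_{\{R\ge\varrho\}}q\,dt\le\iota:=48Y^2E\,(2/\varrho)^{p-2}.
\]
Since $\varrho^2T_\theta(\varrho)\iota=O(\varrho^{10-p})$, we can fix $\varrho$, depending only on $\theta$, $p$ and $E$, such that $\iota\le1/2$ and $72\varrho^2T_\theta(\varrho)\iota<1$.

Suppose that $R$ exceeds $2\varrho$ at some instant. Then there is an interval $[s,s']$ on which $\varrho\le R\le3\varrho$, with $R(s)=\varrho$ and $R(s')>2\varrho$. Put $J=[s,s']\cap[s,s+T_\theta(\varrho)]$. Lemmas~\ref{lem:eta} and~\ref{lem:gate}b), with $\ell=18\varrho^2$, give (\ref{eq:phi}) on $J$. By Lemma~\ref{lem:descent}, $|J|<T_\theta(\varrho)$, so $J=[s,s']$. The same lemma gives $R(s')\le2\varrho$, a contradiction. Thus $|x|\le Y+2\varrho$ at all times. \qed

\subsection{Proof of Theorem~\ref{thm:main}c)}

We first design a sequence of pulses that does not depend on $\theta$. We then choose $\theta$ so that there is enough time to apply them.

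\emph{Step 1: the pulses.} Fix a smooth function $P$ with compact support in $(0,1)$ such that
\[
\int_0^1\big((P')^4-48P^2\big)\ge3.
\]
A large multiple of any nonzero smooth function with such support will do. Put $A=\max(|P''|+2|P'|+|P|)$ and $\varrho_k=5e^{k\pi/15}$ for $k\ge0$.

A \emph{pulse} of level $k$ and duration $\delta\le1$, starting at an instant $s$ with $y(s)=0$, is the input
\[
u=\varrho_k\,(P''+2\delta P'+\delta^2P)\quad\text{on }[s,s+\delta],
\]
where $P$ and its derivatives are evaluated at $(t-s)/\delta$. It satisfies $|u|\le A\varrho_k$ and produces
\[
y_1=\varrho_k\delta P',\qquad y_2=\varrho_k\delta^2P,\qquad S=4\varrho_k^4\delta^5(P')^3P.
\]
In particular $y(s+\delta)=0$. As long as $R\le2\varrho_k$ during the pulse, we have
\begin{equation}\label{eq:pulse}
|\dot\varphi|\le C_k,\qquad\dot\varphi\ge K\ge\varrho_k^4\delta^4\big((P')^4-48P^2\big)-C_k\delta^{10},
\end{equation}
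where $C_k$ depends only on $k$ and $P$. Choose $\delta_k\in(0,1]$ so small that, with $\varepsilon_k:=\varrho_k^4\delta_k^5$,
\begin{equation}\label{eq:delta}
C_k\delta_k^{11}\le\varepsilon_k,\qquad\varepsilon_k+C_k\delta_k\le1,\qquad\cot\varepsilon_k\ge\varrho_k^2,\qquad\delta_k\,\chi(A\varrho_k)\le2^{-k-1}.
\end{equation}

\emph{Step 2: the frequencies and the initial state.} Apply Lemma~\ref{lem:singular} with
\[
T_k=\sum_{j=0}^k(1+2/\varepsilon_j),\qquad\omega_k=4\cdot10^4/\varrho_k^2.
\]
Take any $\theta$ in the resulting dense set, and $k_0$ such that $Q_\theta>\omega_k$ on $[0,T_k]$ for all $k\ge k_0$. Let $y(0)=0$, let the five complex coordinates have equal moduli, and set
\[
\varphi(0)=k_0\pi-\tfrac\pi2,\quad\psi(0)=0,\quad R(0)=5e^{\varphi(0)/15},\quad\arg w_0(0)=0,\quad\arg w_1(0)=\arg w_2(0)=\tfrac\pi2.
\]
For every input we then have
\begin{equation}\label{eq:reduced}
R=5e^{(\varphi+\psi)/15},\qquad\dot\varphi=\frac{R^2}5\sin^2\varphi+K,\qquad\dot\psi=\frac{R^4}{25}Q_\theta(t)\cos^2\psi-50(1+R^2).
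\end{equation}
Lemma~\ref{lem:gate}a), applied to $\psi-\pi/2$, shows that $\psi\le\pi/2$ at all times. Hence
\begin{equation}\label{eq:box}
|\varphi-k\pi|\le\pi/2\ \text{ and }\ \psi\ge-1\quad\Longrightarrow\quad\varrho_k/2\le R\le2\varrho_k\ \text{ and }\ 1\le R^2/5\le\varrho_k^2.
\end{equation}

\emph{Step 3: the input.} We proceed in stages $k=k_0,k_0+1,\dots$ Stage $k$ starts no later than $T_{k-1}$, where $T_{-1}=0$, in a state with $y=0$, $\varphi=k\pi-\pi/2$ and $\psi>-1$. It has three phases. The following estimates are valid up to the first instant, if any, at which $\psi=-1$.
\begin{enumerate}[1)]
\item Apply $u=0$ until $\varphi=k\pi-\varepsilon_k$. Here $K=0$, so $\sin^2\varphi\le\dot\varphi\le\varrho_k^2\sin^2\varphi$ by (\ref{eq:reduced}) and (\ref{eq:box}). This phase lasts at least $\varrho_k^{-2}\cot\varepsilon_k\ge1$ and at most $\cot\varepsilon_k\le1/\varepsilon_k$.
\item Apply the pulse of level $k$ and duration $\delta_k$. By (\ref{eq:box}), the bounds (\ref{eq:pulse}) hold while $|\varphi-k\pi|\le\pi/2$. They give $|\varphi-k\pi|\le\varepsilon_k+C_k\delta_k\le1$, and so they hold throughout the pulse. Integrating the second bound shows that $\varphi$ increases by at least $3\varepsilon_k-C_k\delta_k^{11}\ge2\varepsilon_k$. The pulse therefore ends with $y=0$ and $k\pi+\varepsilon_k\le\varphi\le k\pi+1$.
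\item Apply $u=0$ until $\varphi=k\pi+\pi/2$. As in 1), this takes at most $1/\varepsilon_k$.
\end{enumerate}

Suppose that $\psi$ reaches $-1$ for the first time at an instant $t^*$ of stage $k$. Then $\dot\psi(t^*)\le0$. By the estimates above, $t^*\le T_k$ and $R(t^*)\ge\varrho_k/2\ge1$, so $R(t^*)^2Q_\theta(t^*)>10^4$. Since $\cos^21>1/4$, (\ref{eq:reduced}) gives
\[
\dot\psi(t^*)\ge\frac{R(t^*)^4}{100}Q_\theta(t^*)-100R(t^*)^2>0,
\]
a contradiction. Hence stage $k$ is completed by time $T_k$, in a state from which stage $k+1$ can start.

Each stage lasts at least one unit of time, so the stages cover $[0,\infty)$ and the input is smooth. By (\ref{eq:delta}), its energy is at most $\sum_k\delta_k\chi(A\varrho_k)\le1$. Finally, $R\ge\varrho_k/2$ during stage $k$, so $|x(t)|\to\infty$. \qed

\section{Complementary Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:gate}}
\label{sec:pf-gate}

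On $[t,t']$, consider $\zeta=(\eta-\pi\lceil\eta(t)/\pi\rceil)^+$. This function is absolutely continuous and $\zeta(t)=0$. Where $\zeta>0$ we have $\dot\zeta=\dot\eta$ and $|\sin\eta|\le\zeta$. Almost everywhere on $\{\zeta=0\}$ we have $\dot\zeta=0$.

In case a) it follows that $\dot\zeta\le\ell\zeta$, and hence $\zeta\equiv0$. In case b) it follows that $\dot\zeta\le\ell\zeta^2+q$. If $\zeta$ reached $2\iota$, integration up to the first such instant would give $2\iota\le4\ell|J|\iota^2+\iota<2\iota$. Thus $\zeta<2\iota\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:typical}}
\label{sec:pf-typ}

Write $\bar\theta=(1,\theta_1,\theta_2)$. For $k\in\Z^3\setminus\{0\}$, the set of $\theta\in(0,1)^2$ with $|k\cdot\bar\theta|<|k|^{-3}$ has measure $O(|k|^{-4})$. The resonant $\theta$ form a null set. By the Borel--Cantelli lemma, for almost every $\theta$ there is $c_\theta>0$ such that $|k\cdot\bar\theta|\ge c_\theta|k|^{-3}$ for all $k\ne0$.

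For $\varrho\ge1$, rescale a fixed bump function to obtain a smooth function
\[
G(\vartheta)=\sum_{k\in\Z^3}G_ke^{2ik\cdot\vartheta}
\]
on $(\R/\pi\Z)^3$ that is supported in $[-1/\varrho,1/\varrho]^3$ and has $G_0=1$. Its coefficients satisfy $|G_k|\le C(1+|k|/\varrho)^{-7}$, with $C$ independent of $\varrho$. For every $\vartheta$ and $T>0$,
\[
\Big|\int_0^TG(\vartheta+t\bar\theta)\,dt-T\Big|\le\sum_{k\ne0}\frac{|G_k|}{|k\cdot\bar\theta|}\le\frac C{c_\theta}\sum_{k\ne0}|k|^3(1+|k|/\varrho)^{-7}\le C_\theta\varrho^6.
\]
If $T>C_\theta\varrho^6$, the integral is nonzero, so the orbit meets the support of $G$ by time $T$. Hence $t_\theta(\varrho)\le C_\theta\varrho^6$. \qed

\subsection{Proof of Lemma~\ref{lem:singular}}
\label{sec:pf-sing}

The sets $U_k=\{\theta\in\R^2:\min_{[0,T_k]}Q_\theta>\omega_k\}$ are open. Call a line \emph{good} if it is $\{\theta_1=r\}$ or $\{\theta_2=r\}$, where $r$ is a rational number with odd denominator. For such $r$, the function $\sin^2t+\cos^2(rt)$ is periodic and has no zeros, since no integer multiple of $r$ lies in $\frac12+\Z$. It therefore has a positive minimum. Consequently, each good line $\mathcal L$ is contained in $U_k$ for all $k$ from some index $k(\mathcal L)$ onwards.

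The resonant points form countably many lines $\mathcal N_1,\mathcal N_2,\dots$ Let $W_0\subset(0,1)^2$ be any open disc, let $\mathcal L_0$ be a good line meeting it, and let $k_0=k(\mathcal L_0)$.

Suppose that we have an open disc $W_j$, a good line $\mathcal L_j$ meeting it, and an integer $k_j\ge k(\mathcal L_j)$. Choose a good line $\mathcal L_{j+1}\ne\mathcal N_{j+1}$ that crosses $\mathcal L_j$ perpendicularly at a point of $W_j$. Choose $k_{j+1}>\max\{k_j,k(\mathcal L_{j+1})\}$. The open set
\[
O_j=W_j\cap\bigcap_{k_j\le k<k_{j+1}}U_k
\]
contains the crossing point. It thus contains a segment of $\mathcal L_{j+1}$, and hence a point of $\mathcal L_{j+1}\setminus\mathcal N_{j+1}$. Let $W_{j+1}$ be an open disc centred at this point whose closure lies in $O_j\setminus\mathcal N_{j+1}$.

The closures of $W_1,W_2,\dots$ are nested and have a common point $\theta\in W_0$. This point lies on no $\mathcal N_j$ and belongs to $U_k$ for all $k\ge k_0$. \qed

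\section{Conclusions}
\label{sec:concl}

ISS with linear gain implies no bound on the growth of the iISS gain, even for polynomial differential equations of fixed dimension and degree with one additive input. When the strong ISS estimate also has exponential decay, the worst-case growth for flow maps of degree $d\ge5$ is exponential in $s^{d-1}$.

Several questions remain open. We have not shown that the exponent $d-1$ is optimal for $d\le4$ or for additive inputs. The dimension 12, the degree 13 and the threshold $p>10$ in Theorem~\ref{thm:main} have not been optimized. Finally, part c) of that theorem relies on two irrational coefficients. For rational coefficients, Theorem~\ref{thm:lower} rules out polynomial gains, but we do not know the largest growth that can be required.

\end{document}
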